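\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcounter{alg}
\newenvironment{algdesc}[1]
 {\refstepcounter{alg}\begin{quote}{\bf Algorithm \thealg} \emph{(#1).}}
 {\end{quote}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\xavg}{x^{\mathrm{avg}}}
\newcommand{\zavg}{z^{\mathrm{avg}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Optimal convergence rates for Bregman primal--dual methods\\
with logarithmically homogeneous kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bregman primal--dual hybrid gradient and extragradient methods for
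self-dual conic linear programs, with distances generated by
$\nu$-logarithmically homogeneous kernels. Jiang, Shao, and Vandenberghe proved
an $O((\log k)/k)$ bound on the exact-penalty objective for these methods.
We remove the logarithm, under the same assumptions, by multiplying the center
of each projection by a scalar and reweighting the average. The resulting bound
$O(\nu\|A\|/k)$ matches, up to an absolute constant, a lower bound for all
deterministic methods based on matrix--vector products. A change in the
iteration is necessary: for the original methods, the logarithm cannot be
removed by any rule for averaging the iterates. We also obtain $O(1/k)$ rates for
the last iterate when the kernel is self-concordant and the starting point is
centered, and for the residuals of a conic linear program solved through its
self-dual embedding.
\end{abstract}

\section{Introduction}
For several important cones, projection in the Bregman distance of a
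logarithmically homogeneous function is much cheaper than Euclidean projection.
Examples are the nonnegative trigonometric polynomials and the sparse matrices
with a positive semidefinite completion \cite{ChV18,JiV22}. Such distances are
unbounded near the boundary of the cone. The classical $O(1/k)$ estimates for the
primal--dual hybrid gradient method (PDHG) \cite{ChP16} and the extragradient
method (EG) \cite{Nem04,Tse08} then have an infinite constant, and the known
substitutes lose a factor $\log k$. In this paper we show that the loss is real,
and that a small change in the algorithms eliminates it.

The problem we consider is the self-dual conic linear program (LP)
\begin{equation}\label{e-lp}
\begin{array}{ll}
\mbox{minimize} & -b^Tx\\
\mbox{subject to} & F(x)\in K^*, \quad x\in K,
\end{array}
\end{equation}
where $F(x)=Ax-b$, $A=-A^T$, and $K\subset\reals^n$ is a proper cone.
A strictly feasible point $\hat x$ is given, with slack $\hat s=F(\hat x)$.

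\paragraph{Exact-penalty formulation}
Following Jiang, Shao, and Vandenberghe \cite{JSV26}, we fix
$\mu>\hat s^T\hat x$ and define
\[
 C=\{x\in K\mid \hat s^Tx\le\mu\},\qquad
 \cL(x,v)=F(v)^T(x-v)=F(x)^T(x-v).
\]
The set $C$ is compact. The function $\cL$ is affine in each argument, and
$\cL(x,v)=-\cL(v,x)$. The \emph{exact-penalty objective} is
\begin{equation}\label{e-q}
 q(x)=\sup_{v\in C}\cL(x,v)
 =-b^Tx+\mu\min\{\alpha\ge0\mid F(x)+\alpha\hat s\in K^*\}.
\end{equation}
It is nonnegative on $C$, and its zeros in $C$ are the solutions
of~\eqref{e-lp} \cite[section~3.3]{JSV26}. For a $\nu$-logarithmically
homogeneous kernel $\phi$, the main convergence result of \cite{JSV26}
(theorem~5) states that the averaged iterates of PDHG with line search satisfy
\begin{equation}\label{e-old}
 q(\xavg_k)+q(\zavg_k)\le
 \frac{2\nu\log(k+2)+\rho_3+2\rho_2(t_0+\Gamma_k)}{(k+1)t_{\min}}
 +\frac{2(\hat s^T\hat x+\rho_2)}{k+2}.
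\end{equation}
Here $t_{\min}$ is a lower bound on the stepsizes $t_i$, the constant $\rho_3$
depends on the starting points, and
\begin{equation}\label{e-Gamma}
 \Gamma_k=\sum_{i=1}^k(t_i-t_{i-1})_+,\qquad
 \rho_2=\sup_{u,u',v,v'\in C}|(u-u')^TA(v-v')|.
\end{equation}
For EG the same bound holds without the term $2\rho_2(t_0+\Gamma_k)$.
Theorem~6 of \cite{JSV26} replaces the logarithm by a constant that involves the
value of $\phi$ at a solution. This value is infinite when $\phi$ is a barrier
and the solutions are on the boundary of $K$.

\paragraph{Contributions}
Our algorithms replace the center $x_{k-1}$ of the projections in iteration~$k$
by $(T_k/T_{k-1})x_{k-1}$, where $T_k=t_0+\cdots+t_k$. This does not affect the
cost of a projection. Under the assumptions used for~\eqref{e-old}, we prove that
\[
 q(\xavg_k)+q(\zavg_k)\le\frac{8\nu}{T_k}+\frac{4\rho}{T_k^2},
\]
with $\zavg_k=\xavg_k$ for EG (Theorem~\ref{t-main}). There is no logarithm and no
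term $\Gamma_k$, so the rate is $O(1/k)$ for all growth factors in the line
search. The starting points enter only through the constant $\rho$ in the
second-order term.

We complement this with two lower bounds. For the methods of \cite{JSV26} and
every $k$, there is an LP in two variables on which $q$ is at least of order
$(\log k)/k$ on the entire convex hull of the first $k$ iterates
(Theorem~\ref{t-log}). Moreover, no deterministic method that uses $k$ products
with $A$ has a dimension-independent guarantee of better order than
$\nu\|A\|/k$ (Theorem~\ref{t-oracle}). This order is attained in
Corollary~\ref{c-free}. Finally, we give $O(1/k)$ bounds for two quantities that
\eqref{e-old} does not cover: the objective at the last iterate
(Theorem~\ref{t-last}), and the residuals of the LP from which \eqref{e-lp} is
obtained by embedding (Corollary~\ref{c-embed}).

\paragraph{Related work}
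The logarithm in~\eqref{e-old} arises from moving the comparison point into the
interior of the cone, as in \cite{Nes11,AHR12}. De Marchi, Malitsky, and Taylor
\cite{DMT26} give a direct analysis of mirror descent with logarithmic barriers
for convex minimization. They avoid the distance to the solution, as we do, and
show that the rate $O((\log k)/k)$ is tight for that method. They also note that
no logarithm appears when a linear function is minimized over the domain of the
barrier.

Rescaling the center amounts to adding a vanishing multiple of $\nabla\phi$
to~$F$. Regularization of this kind is familiar from dual averaging \cite{Nes09},
stabilized mirror descent \cite{FHPF22}, and the anchored Euclidean extragradient
method \cite{YoR21}. Fiegel et al.\ \cite{FMK26} use it with the logarithmic
barrier in matrix games with bandit feedback, and obtain a last-iterate rate
$\tilde O(k^{-1/4})$. Our proof of Theorem~\ref{t-last} tracks a residual in the
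local norm, as in their paper and in short-step interior-point methods
\cite{NeN94}. Barrier subproblems are solved by Euclidean splitting methods in
\cite{LMYZ21,ZCV26}, and increasing averaging weights are studied in
\cite{GKG21}. The new step in Theorem~\ref{t-main} is the treatment of the kernel
values. We bound them by one half of a term on the other side of the ergodic
inequality, and so never need to estimate $\phi$ itself.

\paragraph{Paper outline}
Section~\ref{s-prelim} lists the assumptions. The algorithms and their
convergence rates are in Section~\ref{s-alg}, and the lower bounds in
Section~\ref{s-lower}. Section~\ref{s-concl} mentions open questions. The proofs
are collected in Appendices~\ref{a-upper} and~\ref{a-lower}.

\section{Logarithmically homogeneous kernels}\label{s-prelim}
Let $d(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y)$ and $C^\circ=C\cap\intr K$.
The following assumptions are those of \cite[theorem~5]{JSV26}.
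\begin{enumerate}[label=B\arabic*.]
\item $A=-A^T$, $K$ is proper, $\hat x\in\intr K$,
 $\hat s=F(\hat x)\in\intr K^*$, and $\mu>\hat s^T\hat x$.
\item $\phi$ is closed and convex, $\intr K\subseteq\dom\phi\subseteq K$, and
 $\phi$ is differentiable on $\intr K$.
\item For some norm, $d(u,v)\ge\frac12\|u-v\|^2$ for all $u\in C\cap\dom\phi$
 and $v\in C^\circ$.
\item For all $g\in\reals^n$ and $y\in C^\circ$, the function $g^Tx+d(x,y)$ has a
 unique minimizer over $C$, and the minimizer is in $C^\circ$.
\item For some $\nu>0$, $\phi(\lambda x)=\phi(x)-\nu\log\lambda$ for all
 $x\in\intr K$ and $\lambda>0$.
\end{enumerate}
We write $\|A\|=\sup\{u^TAv\mid\|u\|\le1,\,\|v\|\le1\}$ for the norm in B3, and
$s(y)=-\nabla\phi(y)$. Differentiating B5 gives $s(y)^Ty=\nu$ and
$s(\lambda y)=s(y)/\lambda$. The inequality $d(\lambda u,y)\ge0$ therefore reads
\begin{equation}\label{e-young}
 \phi(y)-\phi(u)\le\lambda s(y)^Tu-\nu-\nu\log\lambda
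 \qquad(u,y\in\intr K,\ \lambda>0).
\end{equation}
Letting $\lambda\to\infty$ shows that $s(y)\in K^*$.

For $\tau>0$, $\theta\in(0,1]$, and $y\in C^\circ$, we define the
\emph{rescaled projection}
\begin{equation}\label{e-proj}
 \Pi_{\tau,\theta}(g,y)
 =\argmin_{x\in C}\big(g^Tx+\tfrac1\tau d(x,y/\theta)\big)
 =\argmin_{x\in C}\big((\tau g+\theta s(y))^Tx+\phi(x)\big).
\end{equation}
This is the problem in B4 with a different linear term. It is therefore well
defined, even if $y/\theta\notin C$, and is computed by the same routine.

\section{Rescaled primal--dual methods}\label{s-alg}
\subsection{PDHG and EG with line search}
Iteration $k\ge1$ selects a stepsize $t_k$, and $t_0>0$ is a parameter. Define
\[
 T_{-1}=0,\qquad T_k=\sum_{i=0}^kt_i,\qquad a_k=\frac{T_k^2-T_{k-1}^2}{2}.
\]
With a trial stepsize $t$ in iteration $k$ we associate the numbers
\begin{equation}\label{e-param}
 \theta=\frac{T_{k-1}}{T_{k-1}+t},\qquad \tau=\frac{(1+\theta)t}{2},\qquad
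 a=(T_{k-1}+t)\tau.
\end{equation}
If $t$ is accepted, then $\theta=T_{k-1}/T_k$ and $a=T_k\tau=a_k$. Both algorithms
use a backtracking factor $\beta\in(0,1)$ and arbitrary growth factors
$\gamma_k\ge1$.

\begin{algdesc}{Rescaled PDHG}\label{alg-pdhg}
Given $x_0,z_0\in C^\circ$, let $z_{-1}=z_0$. For $k=1,2,\ldots$, start from
$t=\min\{\gamma_kt_{k-1},T_{k-1}\}$.
\begin{enumerate}
\item With the parameters~\eqref{e-param}, let
\begin{equation}\label{e-pdhg}
\begin{aligned}
 x^+&=\Pi_{\tau,\theta}\big(F(z_{k-1})+\tfrac{a_{k-1}}{a}A(z_{k-1}-z_{k-2}),
 \,x_{k-1}\big),\\
 z^+&=\Pi_{\tau,\theta}\big(F(x^+),\,z_{k-1}\big).
\end{aligned}
\end{equation}
\item Take $(t_k,x_k,z_k)=(t,x^+,z^+)$ if
\begin{equation}\label{e-pdhg-test}
 \max_{u\in C}\big(\tau(x^+-u)^TA(z^+-z_{k-1})-d(u,x^+)\big)
 \le\theta\,d(z^+,z_{k-1}).
\end{equation}
If not, repeat step~1 with $t$ replaced by $\beta t$.
\end{enumerate}
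\end{algdesc}

Evaluating the maximum in~\eqref{e-pdhg-test} takes one additional projection.
If the dual of the norm in B3 is available, this can be avoided by checking the
stronger inequality
\begin{equation}\label{e-pdhg-test2}
 \tau^2\|A(z^+-z_{k-1})\|_*^2\le2\theta\,d(z^+,z_{k-1}).
\end{equation}
The results below hold with either test. The variable extrapolation coefficient
and the test~\eqref{e-pdhg-test2} are adapted from \cite{HaA21}.

\begin{algdesc}{Rescaled EG}\label{alg-eg}
Given $x_0\in C^\circ$, let $\bar x_0=x_0$. For $k=1,2,\ldots$, start from
$t=\min\{\gamma_kt_{k-1},T_{k-1}\}$.
\begin{enumerate}
\item With the parameters~\eqref{e-param}, let
\begin{equation}\label{e-eg}
 \bar x=\Pi_{\tau,\theta}(F(x_{k-1}),x_{k-1}),\qquad
 x^+=\Pi_{\tau,\theta}(F(\bar x),x_{k-1}).
\end{equation}
\item Take $(t_k,\bar x_k,x_k)=(t,\bar x,x^+)$ if
\begin{equation}\label{e-eg-test}
 \tau(F(\bar x)-F(x_{k-1}))^T(\bar x-x^+)
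 \le d(x^+,\bar x)+\theta\,d(\bar x,x_{k-1}).
\end{equation}
If not, repeat step~1 with $t$ replaced by $\beta t$.
\end{enumerate}
\end{algdesc}

For $\theta=1$, inequality~\eqref{e-eg-test} is the relative Lipschitz condition
of \cite{CST21} at the trial points.

\subsection{Convergence analysis}
\paragraph{Termination of the line searches}
By B3, the tests \eqref{e-pdhg-test}, \eqref{e-pdhg-test2}, and \eqref{e-eg-test}
hold if $\tau\|A\|\le\sqrt\theta$. For example, the left-hand side
of~\eqref{e-eg-test} is then at most
\[
 \sqrt\theta\,\|\bar x-x_{k-1}\|\,\|\bar x-x^+\|
 \le\tfrac12\|x^+-\bar x\|^2+\tfrac\theta2\|\bar x-x_{k-1}\|^2.
\]
Since $t\le T_{k-1}$, we have $\theta\ge1/2$ and
$\tau/\sqrt\theta\le3t/(2\sqrt2)$. Every trial value with $t\|A\|\le0.94$ is
therefore accepted. The first trial value is at least $t_{k-1}$, so by induction
\[
 t_k\ge t_{\min}:=\min\{t_0,\,0.94\beta/\|A\|\},\qquad T_k\ge(k+1)t_{\min}.
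\]

\paragraph{Convergence results}
For Algorithm~\ref{alg-pdhg} we define the convex combinations
\[
 \xavg_k=\frac2{T_k^2}\sum_{i=0}^ka_ix_i,\qquad
 \zavg_k=\frac2{T_k^2}\sum_{i=0}^ka_iz_i.
\]
For Algorithm~\ref{alg-eg}, $\xavg_k$ is the same combination of the points
$\bar x_i$, and we put $z_0=x_0$. The effect of the starting points is measured
by the finite nonnegative number
\begin{equation}\label{e-rho}
 \rho=t_0\sup_{u\in C}\big(\tfrac{t_0}2F(z_0)-s(x_0)\big)^T(x_0-u)
 +t_0\sup_{v\in C}\big(\tfrac{t_0}2F(x_0)-s(z_0)\big)^T(z_0-v).
\end{equation}

\begin{theorem}\label{t-main}
Under B1--B5, the following bounds hold for all $k\ge0$.
For Algorithm~\ref{alg-pdhg},
\begin{equation}\label{e-rate-pdhg}
 q(\xavg_k)+q(\zavg_k)\le\frac{8\nu}{T_k}+\frac{4\rho}{T_k^2}.
\end{equation}
For Algorithm~\ref{alg-eg},
\begin{equation}\label{e-rate-eg}
 q(\xavg_k)\le\frac{4\nu}{T_k}+\frac{2\rho}{T_k^2}.
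\end{equation}
\end{theorem}
The theorem is proved in Appendix~\ref{a-main}. Both right-hand sides are
$O(1/k)$. The second terms vanish if $x_0=z_0$ and $s(x_0)=(t_0/2)F(x_0)$, that
is, for a suitable start on the central path.

The constants $8$ and $4$ in the first terms are sharp for these algorithms.
Take $K=\reals_+$, $\phi(x)=-\nu\log x$, $A=0$, $b=-1$, $t_k=1$, and
$x_0=z_0=\hat x=2\nu$. Then $\rho=0$, $q(x)=x$, all points computed in iteration
$k$ equal $2\nu/(k+1)$, and $T_k\,q(\xavg_k)\to4\nu$.

With one projection for the initialization, we obtain a bound that is
independent of $b$, $\hat x$, and $\mu$.
\begin{corollary}\label{c-free}
Assume B1--B5, and let $L>0$ satisfy $\|A\|\le L$. Take $\gamma_k=1$,
$t_0=0.94/L$, and
$x_0=z_0=\argmin_{x\in C}\big(\frac{t_0}2\hat s^Tx+\phi(x)\big)$.
Then Algorithm~\ref{alg-eg} satisfies
\[
 q(\xavg_k)\le\nu L\left(\frac{4.3}{k+1}+\frac{32}{(k+1)^2}\right).
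\]
The same bound holds for $(q(\xavg_k)+q(\zavg_k))/2$ in
Algorithm~\ref{alg-pdhg}.
\end{corollary}
The proof is in Appendix~\ref{a-free}. With these parameters no test needs to be
evaluated, and an iteration of either method consists of two projections and two
products with $A$.

\paragraph{The original PDHG line search}
The logarithm also disappears if we keep the extrapolation and the test of
\cite[algorithm~1]{JSV26}, which requires neither a norm nor a third projection.
Their rescaled versions are
\begin{gather}
 x^+=\Pi_{\tau,\theta}(F(z_{k-1}),x_{k-1}),\qquad
 z^+=\Pi_{\tau,\theta}(F(2x^+-x_{k-1}),z_{k-1}),\label{e-orig}\\
 -\tau(z^+-z_{k-1})^TA(x^+-x_{k-1})
 \le\theta\big(d(x^+,x_{k-1})+d(z^+,z_{k-1})\big).\label{e-orig-test}
\end{gather}
\begin{theorem}\label{t-orig}
Assume B1--B5, and replace \eqref{e-pdhg} and \eqref{e-pdhg-test} in
Algorithm~\ref{alg-pdhg} by \eqref{e-orig} and \eqref{e-orig-test}. Then
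$t_k\ge\min\{t_0,2\beta/(3\|A\|)\}$ and, in the notation~\eqref{e-Gamma},
\[
 q(\xavg_k)+q(\zavg_k)\le
 \frac{8\big(\nu+\rho_2(t_0+\Gamma_k)\big)}{T_k}+\frac{4\rho}{T_k^2}.
\]
\end{theorem}
See Appendix~\ref{a-orig} for the proof. The rate is $O(1/k)$ if $\Gamma_k$ is
bounded.

\subsection{Convergence without averaging}
For self-concordant barriers, a stronger rescaling keeps the extragradient
iterates near the central path. The method then behaves like a short-step
interior-point method, with two projections in place of the Newton step.
\begin{theorem}\label{t-last}
In addition to B1--B5, assume that $\phi$ is a self-concordant barrier for $K$,
that $\hat s=\kappa s(\hat x)$ for some $\kappa>0$, and that
$\mu\ge3\hat s^T\hat x$. Fix $\tau>0$ with $\tau\max\{\|A\|,\kappa\}\le1/2$,
and define
\[
 \sigma_k=\left(\frac1{\tau\kappa}+\frac k{18\sqrt\nu}\right)^{-1}.
\]
Let $x_0=\hat x$, and let $x_k$ be the point $x^+$ in~\eqref{e-eg}, computed with
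this $\tau$ and $\theta=1-\sigma_{k-1}$. Then every $x_k$ is strictly feasible
for~\eqref{e-lp}, and
\[
 q(x_k)=-b^Tx_k\le\frac{21\,\nu^{3/2}}{\tau k},\qquad k\ge1.
\]
\end{theorem}
The proof is in Appendix~\ref{a-last}. Compared with~\eqref{e-rate-eg}, the
bound has an extra factor of order $\sqrt\nu$. The centering assumption holds
with $\kappa=1$ for the embedding described next.

\subsection{Self-dual embedding}
Consider the LP of minimizing $c^Tu$ subject to $Gu-h\in K_2$ and $u\in K_1$,
with proper cones $K_1,K_2$. Define
\[
 M=\begin{bmatrix}0&-G^T&c\\G&0&-h\\-c^T&h^T&0\end{bmatrix},\qquad
 Q=K_1\times K_2^*\times\reals_+.
\]
The points $u,v$ are primal and dual optimal with zero duality gap if and only
if $y=(u,v,1)$ satisfies $y\in Q$ and $My\in Q^*$. For $y=(u,v,1)\in Q$, the
Euclidean distance $\dist(My,Q^*)$ bounds the dual infeasibility, the primal
infeasibility, and the gap $c^Tu-h^Tv$.

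We use the embedding of de Klerk, Roos, and Terlaky \cite{DRT97}. Its variable
is $x=(u,v,\xi,\vartheta)$, its cone is $K=Q\times\reals_+$, and we take a
$\nu$-logarithmically homogeneous kernel of the form
$\phi(x)=\psi(u,v)-\log\xi-\log\vartheta$. Choose $\hat x=(\hat y,1)\in\intr K$,
write $s(\hat x)=(\hat w,1)$, and let
\[
 p=\hat w-M\hat y,\qquad A=\begin{bmatrix}M&p\\-p^T&0\end{bmatrix},\qquad
 b=\begin{bmatrix}0\\-\nu\end{bmatrix}.
\]
Since $p^T\hat y=\hat w^T\hat y=\nu-1$, we have $\hat s=s(\hat x)$ and
$\hat s^T\hat x=\nu$. An approximate solution of the original LP is recovered by
dividing by $\xi$. A bound on $q$ is not sufficient for this step, because $\xi$
might tend to zero. The proof of Theorem~\ref{t-main} excludes this possibility.

\begin{corollary}\label{c-embed}
Suppose the embedding satisfies B1--B5, and that some
$y^\star=(u^\star,v^\star,1)\in Q$ satisfies $My^\star\in Q^*$. Let
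$\Omega=\hat w^Ty^\star+\hat y^TMy^\star$. Run Algorithm~\ref{alg-pdhg} with
$x_0=z_0=\hat x$ and $t_0=2$, and write $\zavg_k=(u,v,\xi,\vartheta)$. Then
$\xi\ge1/(4\Omega)$, and $y=(u/\xi,v/\xi,1)\in Q$ satisfies
\[
 \dist(My,Q^*)\le\frac{32\,\Omega\max\{\|p\|_2,\|\hat w\|_2\}}{T_k}.
\]
\end{corollary}
The proof, in Appendix~\ref{a-embed}, does not assume strict feasibility of the
original LP or strict complementarity.

\section{Lower bounds}\label{s-lower}
\subsection{Methods without rescaling}
The algorithms of \cite{JSV26} are the iterations \eqref{e-orig} and
\eqref{e-eg} with $\theta=1$ and $\tau=t_k$, where the stepsizes are bounded by
a parameter $\bar t$. We take $\bar t=1$; other values are handled by dividing
$A$, $b$, and $\mu$ by $\bar t$. For $0\le\epsilon\le1/4$, consider
\begin{equation}\label{e-example}
 K=\reals^2_+,\qquad A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
 b=\begin{bmatrix}\epsilon\\-1\end{bmatrix},\qquad
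 \hat x=\begin{bmatrix}1/2\\1/2\end{bmatrix},\qquad\mu=1,
\end{equation}
with $\phi(x)=-\log x^{(1)}-\log x^{(2)}$, where superscripts denote components.
Here $\hat s=(1/2-\epsilon,1/2)$ and $C\subseteq[0,4]^2$. Hence B1--B5 hold with
the norm $\|\cdot\|_2/4$, and $\nu=2$ and $\|A\|=16$ for all $\epsilon$.

\begin{theorem}\label{t-log}
Apply $k\ge1$ iterations of \eqref{e-orig} or \eqref{e-eg} to~\eqref{e-example},
with $x_0=z_0=\hat x$, $\theta=1$, and any stepsizes $\tau=t_i\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item If $\epsilon=0$, the average of any of the sequences $x_i$, $z_i$,
$\bar x_i$ ($1\le i\le k$), with weights proportional to $t_i$, satisfies
$q\ge\log(1+k/2)/(2k)$.
\item If $\epsilon=\log(1+k/2)/(6k)$, every convex combination $x$ of $\hat x$
and the computed iterates satisfies $q(x)\ge\log(1+k/2)/(12k)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{a-log}. Part~(a) shows that the rate
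$(\log k)/k$ is attained on a single instance. Part~(b) rules out a uniform
$O(1/k)$ bound for tail averages, the best iterate, and every other averaging
rule. Corollary~\ref{c-free} gives such a bound for the rescaled methods on the
same instances. The slow progress is caused by gradients accumulated in early
iterations. A related effect, for the last iterate in matrix games, is described
in \cite{CFG24}.

\subsection{General first-order methods}
We now allow any deterministic method that is given $K$, $\phi$, $b$, $\hat x$,
$\hat s$, $\mu$, the norm in B3, and a bound $L$ on $\|A\|$. The method may form
$N$ products of $A$ with adaptively chosen vectors, and returns a point $x\in C$.
All other computations, including projections, are free.
\begin{theorem}\label{t-oracle}
Let $\nu>0$, $L>0$, and $N\ge0$. For every such method there is an instance of
dimension $2N+4$ that satisfies B1--B5 with parameter $\nu$ and $\|A\|\le L$, and
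on which
\[
 q(x)\ge\frac{\nu L}{128(N+2)}.
\]
\end{theorem}
The proof in Appendix~\ref{a-oracle} adapts the resisting-oracle technique of
\cite{Nem92,OuX21} to strictly feasible self-dual LPs. Together with
Corollary~\ref{c-free}, the theorem shows that the best worst-case value of $q$
over the class B1--B5 is $\Theta(\nu L/N)$.

\section{Conclusion}\label{s-concl}
With rescaled projections, PDHG and EG attain the optimal dimension-independent
rate $\nu\|A\|/k$ for logarithmically homogeneous kernels. Without rescaling they
lose a logarithmic factor, however the iterates are averaged. We do not know
whether the factor $\nu^{3/2}$ for the last iterate can be reduced to $\nu$, or
whether self-concordance is needed there. The practical effect of the rescaling
has not been tested.

\appendix
\section{Proofs of the convergence results}\label{a-upper}
We use two lemmas. The first is a form of the usual three-point inequality. It is
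written in terms of the tangent function
\[
 \ell(v;y)=\phi(y)+\nabla\phi(y)^T(v-y)=\phi(y)+\nu-s(y)^Tv,
\]
which is finite also when $v\notin\dom\phi$.
\begin{lemma}\label{l-prox}
Let $0<T'\le T$, $a>0$, $y\in C^\circ$, and $u=\Pi_{a/T,\,T'/T}(g,y)$.
For all $v\in C$,
\[
 ag^T(u-v)+(T-T')\phi(u)+T'd(u,y)\le T\ell(v;u)-T'\ell(v;y).
\]
\end{lemma}
\emph{Proof.} The optimality condition for~\eqref{e-proj} is
\[
 ag^T(u-v)\le\big(T\nabla\phi(u)-T'\nabla\phi(y)\big)^T(v-u)
 =T\big(\ell(v;u)-\phi(u)\big)-T'\big(\ell(v;y)-\ell(u;y)\big).
\]
Now substitute $\ell(u;y)=\phi(u)-d(u,y)$. \hfill$\square$

\medskip
The second lemma explains the choice of the weights $a_i$. Its proof resembles
P\'olya's proof of Carleman's inequality \cite[chapter~9]{HLP52}.
\begin{lemma}\label{l-avg}
Let $y,u_0,\ldots,u_k\in\intr K$ and $\bar u=(2/T_k^2)\sum_{i=0}^ka_iu_i$. Then
\[
 \sum_{i=0}^kt_i\big(\phi(y)-\phi(u_i)\big)\le\frac{T_k}2\,s(y)^T\bar u.
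\]
\end{lemma}
\emph{Proof.} Apply~\eqref{e-young} to $u_i$ with
$\lambda_i=(T_{i-1}+T_i)/(2T_k)$, multiply by $t_i$, and sum. Since
$t_i\lambda_i=a_i/T_k$, the left-hand side in the lemma is at most
$(T_k/2)s(y)^T\bar u-\nu T_k-\nu\sum_it_i\log\lambda_i$. Jensen's inequality on
each interval $[T_{i-1},T_i]$ gives
\[
 \sum_{i=0}^kt_i\log\lambda_i\ge\int_0^{T_k}\log(r/T_k)\,dr=-T_k,
\]
and the result follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{t-main}}\label{a-main}
\paragraph{Extragradient method}
Let $v\in C$ and $i\ge1$. We apply Lemma~\ref{l-prox} to $\bar x_i$ with
comparison point $x_i$, and to $x_i$ with comparison point $v$:
\begin{align*}
 a_iF(x_{i-1})^T(\bar x_i-x_i)+t_i\phi(\bar x_i)+T_{i-1}d(\bar x_i,x_{i-1})
 &\le t_i\phi(x_i)-T_id(x_i,\bar x_i)+T_{i-1}d(x_i,x_{i-1}),\\
 a_iF(\bar x_i)^T(x_i-v)+t_i\phi(x_i)+T_{i-1}d(x_i,x_{i-1})
 &\le T_i\ell(v;x_i)-T_{i-1}\ell(v;x_{i-1}).
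\end{align*}
In the first line we used $\ell(x_i;y)=\phi(x_i)-d(x_i,y)$. The sum of these two
inequalities and $T_i$ times the test~\eqref{e-eg-test} is
\[
 a_i\cL(\bar x_i,v)+t_i\phi(\bar x_i)\le T_i\ell(v;x_i)-T_{i-1}\ell(v;x_{i-1}).
\]
By~\eqref{e-rho}, also
$a_0\cL(x_0,v)+t_0\phi(x_0)\le T_0\ell(v;x_0)+\rho/2$. We sum over $i$, expand
$\ell(v;x_k)$, and use Lemma~\ref{l-avg}:
\begin{align}
 \frac{T_k^2}2\cL(\xavg_k,v)+T_ks(x_k)^Tv
 &\le\frac\rho2+\nu T_k+\sum_{i=0}^kt_i\big(\phi(x_k)-\phi(\bar x_i)\big)
 \nonumber\\
 &\le\frac\rho2+\nu T_k+\frac{T_k}2s(x_k)^T\xavg_k.\label{e-self}
\end{align}
For $v=\xavg_k$ the first term on the left is zero, so
$(T_k/2)s(x_k)^T\xavg_k\le\rho/2+\nu T_k$. The right-hand side
of~\eqref{e-self} is therefore at most $\rho+2\nu T_k$. Since $s(x_k)^Tv\ge0$ for
all $v\in C$, maximizing over $v$ gives~\eqref{e-rate-eg}.

\paragraph{PDHG}
Let $u,v\in C$. For $i\ge0$ define $e_i=a_iA(z_i-z_{i-1})$ and
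\begin{gather*}
 V_i=T_i\big(\ell(u;x_i)+\ell(v;z_i)\big),\qquad
 E_i=e_i^T(x_i-u)-T_{i-1}d(z_i,z_{i-1}),\\
 W_i=a_i\big(\cL(z_i,u)+\cL(x_i,v)\big)+t_i\big(\phi(x_i)+\phi(z_i)\big).
\end{gather*}
Note that $e_0=0$ and $E_0=0$. From $\cL(x_i,z_i)+\cL(z_i,x_i)=0$ we get
\begin{equation}\label{e-pair}
 \cL(z_i,u)+\cL(x_i,v)=F(z_i)^T(x_i-u)+F(x_i)^T(z_i-v).
\end{equation}
In particular, $W_0\le V_0+\rho$. The test~\eqref{e-pdhg-test}, multiplied by
$T_i$, states that
\begin{equation}\label{e-test-scaled}
 e_i^T(x_i-w)\le T_id(w,x_i)+T_{i-1}d(z_i,z_{i-1})
 \quad\mbox{for all } w\in C,
\end{equation}
and this is trivially true for $i=0$.

For $i\ge1$, the vector $g$ in the update for $x_i$ satisfies
$a_ig=a_iF(z_i)-e_i+e_{i-1}$. Lemma~\ref{l-prox} for the two updates,
combined with~\eqref{e-pair}, gives
\begin{align*}
 W_i&\le V_i-V_{i-1}+(e_i-e_{i-1})^T(x_i-u)
 -T_{i-1}d(x_i,x_{i-1})-T_{i-1}d(z_i,z_{i-1})\\
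 &\le V_i-V_{i-1}+E_i-E_{i-1}.
\end{align*}
The second step is~\eqref{e-test-scaled} with index $i-1$ and $w=x_i$. Hence
$\sum_{i=0}^kW_i\le\rho+V_k+E_k$.

To eliminate $E_k$, let $y=\Pi_{1/T_k,1}(e_k,x_k)$. By~\eqref{e-test-scaled}
with $w=y$, and Lemma~\ref{l-prox} with $T=T'=T_k$,
\[
 E_k\le e_k^T(y-u)+T_kd(y,x_k)\le T_k\ell(u;y)-T_k\ell(u;x_k).
\]
The point $y$ does not depend on $u,v$, and we have shown that
\begin{equation}\label{e-sumW}
 \sum_{i=0}^kW_i\le\rho+T_k\big(\ell(u;y)+\ell(v;z_k)\big)
 \quad\mbox{for all } u,v\in C.
\end{equation}
Let $S=T_k(s(y)^T\xavg_k+s(z_k)^T\zavg_k)$. Two applications of
Lemma~\ref{l-avg} turn~\eqref{e-sumW} into
\[
 \frac{T_k^2}2\big(\cL(\zavg_k,u)+\cL(\xavg_k,v)\big)
 +T_k\big(s(y)^Tu+s(z_k)^Tv\big)\le\rho+2\nu T_k+\frac S2.
\]
For $u=\xavg_k$ and $v=\zavg_k$ the left-hand side equals $S$, so
$S/2\le\rho+2\nu T_k$. Therefore, for all $u,v\in C$,
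\begin{equation}\label{e-master}
 \frac{T_k^2}2\big(\cL(\zavg_k,u)+\cL(\xavg_k,v)\big)
 +T_k\big(s(y)^Tu+s(z_k)^Tv\big)\le2\rho+4\nu T_k.
\end{equation}
The second term on the left is nonnegative. Maximizing the first over $u$ and
$v$ gives~\eqref{e-rate-pdhg}.

\subsection{Proof of Corollary~\ref{c-free}}\label{a-free}
We first bound the diameter of $C$. Let $w,w'\in C^\circ$, $u=(3w+w')/4$, and
$v=(w+3w')/4$. Then $u-v=(w-w')/2=2(w-u)=2(v-w')$. By B3,
\[
 \tfrac14\|w-w'\|^2\le d(u,v)+d(v,u)
 =2\nabla\phi(u)^T(w-u)+2\nabla\phi(v)^T(w'-v)\le4\nu,
\]
because $\nabla\phi(u)^T(w-u)=\nu-s(u)^Tw\le\nu$, and similarly for the other
term. Since $C^\circ$ is dense in $C$, we have $\|w-w'\|^2\le16\nu$ for all
$w,w'\in C$.

The definition of $x_0$ implies
$(\frac{t_0}2F(\hat x)-s(x_0))^T(x_0-u)\le0$ for $u\in C$. Hence
\[
 \rho\le t_0^2\sup_{u\in C}\,(x_0-u)^TA(x_0-\hat x)\le16\nu Lt_0^2.
\]
All trial stepsizes are accepted, so $T_k=(k+1)t_0$. The result follows from
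Theorem~\ref{t-main} and $4/0.94<4.3$.

\subsection{Proof of Theorem~\ref{t-orig}}\label{a-orig}
By B3, the test~\eqref{e-orig-test} holds if $\tau\|A\|\le\theta$. Since
$\tau/\theta\le3t/2$, this gives the bound on $t_k$. Define $V_i$ and $W_i$ as in
Appendix~\ref{a-main}, and let $D_i=(v-z_i)^TA(u-x_i)$. As in
\cite[appendix~C.1]{JSV26}, expanding the products shows that~\eqref{e-pair}
equals
\[
 F(z_{i-1})^T(x_i-u)+F(2x_i-x_{i-1})^T(z_i-v)+D_{i-1}-D_i
 -(z_i-z_{i-1})^TA(x_i-x_{i-1}).
\]
Lemma~\ref{l-prox} and~\eqref{e-orig-test} then give
$W_i\le V_i-V_{i-1}+a_i(D_{i-1}-D_i)$. Since $|D_i|\le\rho_2$,
\[
 \sum_{i=1}^ka_i(D_{i-1}-D_i)
 =a_0D_0-a_kD_k+\sum_{i=1}^k(a_i-a_{i-1})D_{i-1}
 \le2\rho_2\Big(a_0+\sum_{i=1}^k(a_i-a_{i-1})_+\Big).
\]
Write $a_i=t_im_i$, where $m_i=(T_{i-1}+T_i)/2$ is increasing. From
$t_{i-1}\le t_0+\Gamma_{i-1}$ we obtain
\[
 (a_i-a_{i-1})_+\le(t_i-t_{i-1})_+m_i+t_{i-1}(m_i-m_{i-1})
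 \le(t_0+\Gamma_i)m_i-(t_0+\Gamma_{i-1})m_{i-1}.
\]
Thus $a_0+\sum_i(a_i-a_{i-1})_+\le(t_0+\Gamma_k)T_k$. It follows
that~\eqref{e-sumW} holds with $y=x_k$ and with $\rho$ replaced by
$\rho+2\rho_2(t_0+\Gamma_k)T_k$. The argument after~\eqref{e-sumW} completes
the proof.

\subsection{Proof of Theorem~\ref{t-last}}\label{a-last}
Let $H(x)=\nabla^2\phi(x)$ and $|g|_x=(g^TH(x)^{-1}g)^{1/2}$. We use the following
properties of logarithmically homogeneous self-concordant barriers
\cite[chapter~2]{NeN94}.
\begin{itemize}
\item $\nu\ge1$, $H(x)\succ0$, and $H(x)x=s(x)$. Hence $|s(x)|_x=\sqrt\nu$.
\item If $u^TH(x)u\le1$, then $x+u\in K$.
\item The map $s$ is a bijection from $\intr K$ to $\intr K^*$. Its inverse is
the negative gradient of a self-concordant barrier for $K^*$, whose Hessian at
$s(x)$ is $H(x)^{-1}$. If $\eta=|h|_x<1$, then $s(x)+h=s(x')$ for some
$x'\in\intr K$, and
$(1-\eta)^2H(x)^{-1}\preceq H(x')^{-1}\preceq(1-\eta)^{-2}H(x)^{-1}$.
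\end{itemize}
We show by induction that $x_k\in C^\circ$ and
\begin{equation}\label{e-nbhd}
 |\tau F(x_k)-\sigma_ks(x_k)|_{x_k}\le\sigma_k/8.
\end{equation}
For $k=0$ the left-hand side is zero. Suppose the claim holds for $k$, and write
$x=x_k$, $\sigma=\sigma_k\le1/2$, $\theta=1-\sigma$, and
$r=\tau F(x)-\sigma s(x)$. The method and the assumptions are invariant under
linear changes of variables, so we may assume $H(x)=I$. Then $|\cdot|_x$ is the
Euclidean norm $|\cdot|$, $|x|=\sqrt\nu$, and $\lambda:=|r|\le\sigma/8\le1/16$.
The third property, and its integral along the segment from $s(x)$ to
$s(x')=s(x)+h$, give
\begin{equation}\label{e-sc}
 |g|_{x'}\le\frac{|g|}{1-|h|}\ \mbox{ for all } g,\qquad
 |x'-x+h|\le\frac{|h|^2}{1-|h|}.
\end{equation}
For each $u$, one of $\pm u$ is a feasible direction for $C$ at $x$, so B3 implies
$\|u\|\le|u|$. The skew-symmetric matrix $B=\tau A$ therefore satisfies
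$\|B\|_2\le\tau\|A\|\le1/2$.

\paragraph{Feasibility and objective value}
Since $|r/\sigma|<1$, we have $(\tau/\sigma)F(x)=s(x)+r/\sigma\in\intr K^*$.
Hence $x$ is strictly feasible, and
\[
 q(x)=-b^Tx=F(x)^Tx=\frac{\sigma\nu+r^Tx}\tau\le\frac{9\sigma\nu}{8\tau}.
\]
This is the bound in the theorem, because $\sigma_k\le18\sqrt\nu/k$.
Next, $(F(x)-\hat s)^T(x-\hat x)=0$ and $\hat s^T\hat x=\sigma_0\nu/\tau$ give
\[
 \hat s^Tx\le\hat s^T\hat x+F(x)^Tx\le\tfrac{17}8\hat s^T\hat x.
\]
If $|x'-x|\le1/10$, then $x'\in\intr K$ and $x-10(x'-x)\in K$, so
$\hat s^Tx'\le1.1\,\hat s^Tx<\mu$. All such points are in $C^\circ$.

\paragraph{One iteration}
Define $\bar x$ by $s(\bar x)=\theta s(x)+\tau F(x)=s(x)+r$. By~\eqref{e-sc},
$\bar x=x-r+e$ with $|e|\le1.07\lambda^2$. The vector
\[
 h=\tau F(\bar x)-\sigma s(x)=(I-B)r+Be
\]
satisfies $|h|\le(\sqrt5/2+1.07/32)\lambda\le1.2\lambda\le0.075$. Define $x^+$ by
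$s(x^+)=s(x)+h$. Then $x^+=x-h+e'$ with $|e'|\le1.56\lambda^2$. The points
$\bar x$ and $x^+$ minimize the two objectives in~\eqref{e-eg} over $K$, and they
are within distance $1/10$ of $x$. They are therefore the projections on $C$,
and $x_{k+1}=x^+$.

The new residual $r^+=\tau F(x^+)-\sigma s(x^+)$ is
\[
 r^+=r-(B+\sigma I)h+Be'=\big(\theta(I-B)+B^2\big)r-(B+\sigma I)Be+Be'.
\]
The matrix $\theta(I-B)+B^2$ is normal. An eigenvalue $\mathrm i\omega$ of $B$,
with $|\omega|\le1/2$, gives it an eigenvalue of squared modulus
\[
 (\theta-\omega^2)^2+\theta^2\omega^2
 =\theta^2-\omega^2(1-\sigma^2-\omega^2)\le\theta^2.
\]
Also $\|B+\sigma I\|_2\le1$. Hence $|r^+|\le\theta\lambda+1.32\lambda^2$ and,
by~\eqref{e-sc},
\[
 |r^+|_{x^+}\le\frac{\theta\lambda+1.32\lambda^2}{1-1.2\lambda}
 \le\theta\lambda+4\lambda^2\le\frac\sigma8-\frac{\sigma^2}{16}.
\]
Finally, $\sigma'=\sigma_{k+1}$ satisfies
$0\le\sigma-\sigma'\le\sigma^2/(18\sqrt\nu)$, and
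$\sqrt\nu+1/8\le9\sqrt\nu/8$. Therefore
\[
 |\tau F(x^+)-\sigma's(x^+)|_{x^+}
 \le\frac{\sigma'}8-\frac{\sigma^2}{16}
 +(\sigma-\sigma')\Big(\sqrt\nu+\frac18\Big)\le\frac{\sigma'}8,
\]
which is~\eqref{e-nbhd} for $k+1$.

\subsection{Proof of Corollary~\ref{c-embed}}\label{a-embed}
We have $\rho=0$ and $\Omega=p^Ty^\star\ge\hat w^Ty^\star>0$. The point
$x^\star=((\nu/\Omega)y^\star,0)$ satisfies
\[
 \hat s^Tx^\star\le\nu<\mu,\qquad
 F(x^\star)=\big((\nu/\Omega)My^\star,0\big)\in K^*,\qquad
 F(x^\star)^Tx^\star=0.
\]
Hence $x^\star\in C$ and $\cL(x,x^\star)\ge0$ for $x\in K$. Taking $u=v=x^\star$
in~\eqref{e-master} shows that $s(z_i)^Tx^\star\le4\nu$ for every $i\ge0$. Each of
the three terms in $\phi$ contributes a nonnegative amount to this inner product.
The contribution of $-\log\xi$ is $(\nu/\Omega)/\xi_i$, where $\xi_i$ is the
$\xi$-component of $z_i$. So $\xi_i\ge1/(4\Omega)$, and the same holds for the
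average $\xi$.

Let $\alpha$ be the minimum in~\eqref{e-q} at $\zavg_k$. Then
$\nu\vartheta+\mu\alpha=q(\zavg_k)\le8\nu/T_k$, so $\vartheta+\alpha\le8/T_k$.
The first block of $F(\zavg_k)+\alpha\hat s\in K^*$, divided by $\xi$, is
$My+(\vartheta p+\alpha\hat w)/\xi\in Q^*$. This gives the bound on the distance.

\section{Proofs of the lower bounds}\label{a-lower}
\subsection{Proof of Theorem~\ref{t-log}}\label{a-log}
In this example $F(x)=(x^{(2)}-\epsilon,\,1-x^{(1)})$ and
$s(x)=(1/x^{(1)},1/x^{(2)})$. Let $U_0=0$ and $U_i=t_1+\cdots+t_i$. For $i\le k$,
the bound $t_j\le1$ and concavity of the logarithm give
\begin{equation}\label{e-harm}
 \sum_{j=1}^i\frac{t_j}{1+U_j}\ge\int_0^{U_i}\frac{dr}{2+r}
 =\log(1+U_i/2)\ge\frac{U_i}k\log(1+k/2).
\end{equation}
For both values of $\epsilon$ it follows that
\[
 R_i:=\sum_{j=1}^it_j\Big(\frac1{6(1+U_j)}-\epsilon\Big)\ge0,
 \qquad i=0,\ldots,k.
\]
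We claim that both points $y$ computed in iteration $i$ satisfy
\begin{equation}\label{e-inv}
 1/y^{(1)}\ge2+R_i,\qquad 2\le1/y^{(2)}\le2(1+U_i).
\end{equation}
For $i=0$ these inequalities hold at $\hat x$. They imply $0<y\le\hat x$
componentwise, and so $y\in C^\circ$.

Assume the claim for $i-1$. Each update in iteration $i$ has the form
$\Pi_{t_i,1}(F(w),y^-)$, where $y^-$ satisfies~\eqref{e-inv} with index $i-1$.
Suppose that
\begin{equation}\label{e-w}
 |w^{(1)}|\le1,\qquad w^{(2)}\ge\frac1{6(1+U_i)}.
\end{equation}
Then the equation $s(y)=s(y^-)+t_iF(w)$ defines a point that
satisfies~\eqref{e-inv}. This point is the minimizer over $K$ and lies in $C$, so
it is the projection. It remains to check~\eqref{e-w}. In the first update $w$ is
$x_{i-1}$ or $z_{i-1}$, and in the second EG update $w=\bar x_i$. In these
cases~\eqref{e-w} follows from~\eqref{e-inv}. In the second PDHG update
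$w=2x_i-x_{i-1}$, so $-1/2\le w^{(1)}\le1$. Moreover,
\[
 1/x_i^{(2)}\le1/x_{i-1}^{(2)}+1\le3/(2x_{i-1}^{(2)}),
\]
which gives $w^{(2)}\ge x_{i-1}^{(2)}/3\ge1/(6(1+U_i))$. This proves the claim.

For part~(a), $q(x)\ge\cL(x,0)=x^{(2)}$. By \eqref{e-inv} and \eqref{e-harm}, the
second component of the average is at least
$(2U_k)^{-1}\sum_it_i/(1+U_i)\ge\log(1+k/2)/(2k)$. For part~(b), every convex
combination has $x^{(1)}\le1/2$. The point $v=(1,0)$ is in $C$, and
$q(x)\ge\cL(x,v)=\epsilon(1-x^{(1)})\ge\epsilon/2$.

\subsection{Proof of Theorem~\ref{t-oracle}}\label{a-oracle}
Multiplying $A$, $b$, $\hat s$, and $\mu$ by a positive constant leaves $C$
unchanged and multiplies $q$ by that constant. We may therefore assume
$L=32/\nu$. Let
\[
 K=\{(\xi,u)\in\reals\times\reals^{2N+3}\mid\|u\|_2\le\xi\},\qquad
 \phi(\xi,u)=-\tfrac\nu2\log(\xi^2-\|u\|_2^2).
\]
Put $m=N+2$ and $\delta=1/\sqrt m$. Let $v_0,\ldots,v_m$ be orthonormal, with
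$v_0,v_1$ the first two unit vectors, and define
\[
 A=\delta(v_0v_1^T-v_1v_0^T)+\sum_{j=1}^{m-1}(v_jv_{j+1}^T-v_{j+1}v_j^T),\qquad
 b=-\frac{\delta^2}2v_0-\delta v_1,\qquad\hat x=v_0,\qquad\mu=\delta^2.
\]
Then $\hat s=(\delta^2/2)v_0$ and $C=\{(\xi,u)\in K\mid\xi\le2\}$. The
eigenvalues of $\nabla^2\phi$ are $\nu/(\xi\pm\|u\|_2)^2$ and
$\nu/(\xi^2-\|u\|_2^2)$, and they are at least $\nu/16$ on $C^\circ$. Thus B3
holds for the norm $(\sqrt\nu/4)\|\cdot\|_2$, and B4 holds because $\phi$ is a
strictly convex barrier and $C$ is compact. The other assumptions are immediate.
Since $\|A\|_2\le2$, we have $\|A\|\le32/\nu$.

The point $z=\frac12v_0-\frac\delta2(v_1+\cdots+v_m)$ is in $C$. From
$Av_0=-\delta v_1$ and $A(v_1+\cdots+v_m)=\delta v_0+v_1-v_m$ we find
$F(z)=(\delta/2)v_m$. Every $x\in C$ with $v_m^Tx=0$ therefore satisfies
\[
 q(x)\ge F(z)^T(x-z)=\frac{\delta^2}4=\frac{\nu L}{128(N+2)}.
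\]
The data given to the method do not depend on $v_2,\ldots,v_m$, so these vectors
can be selected while it runs. Let $y_1,\ldots,y_N$ be its queries and $y_{N+1}$
its output. When $y_i$ is announced, choose a unit vector $v_{i+1}$ orthogonal to
$v_0,\ldots,v_i$ and $y_1,\ldots,y_i$. This is possible because $2i+1<2N+4$.
Then $v_j^Ty_i=0$ for all $j>i$, so the answer $Ay_i$ is determined by
$v_0,\ldots,v_{i+1}$ and is consistent with the later choices. The output
satisfies $v_m^Ty_{N+1}=0$, which completes the proof.

\end{document}
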